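# Degeneracy and Treewidth as Worst-Case Thresholds for Local Optimization of PDG Inconsistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The inconsistency of a probabilistic dependency graph (PDG) can be approximated by gradient descent over the logits of a Bayesian network. A network that encodes a cluster tree has no suboptimal finite-logit local minima, but its size is exponential in treewidth. We determine how far this guarantee extends, for finite variables, strictly positive beliefs, finite confidences, and networks without latent variables.

The guarantee holds for all PDGs on a hypergraph, with all value sets, exactly when the network joins every two variables that share a hyperedge. The in-degree required is therefore the degeneracy. Descent can still be trapped as logits diverge, and excluding such traps requires in-degree equal to the treewidth. This remains so when the structure is chosen after seeing the beliefs: every hypergraph carries one consistent PDG, with suitable value sets, that has a trap for every network of smaller in-degree. Finally, for any network with a v-structure whose variables have at least eight values, we give an exactly representable PDG on which gradient flow from the uniform distribution fails under every nonincreasing coverage schedule.

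## 1 Introduction

An agent that cannot reconcile its beliefs faces two explanations. The beliefs may conflict, or its search for a reconciliation may have stalled. A numerical measure of inconsistency is most useful when the second explanation can be excluded.

Probabilistic dependency graphs (Richardson & Halpern, 2021) define inconsistency as the minimum of a convex *incompatibility* function over joint distributions. Richardson et al. (2023) compute this minimum on a cluster tree, at a cost exponential in treewidth. To reach larger models, Anonymous (2026) optimizes over a Bayesian network (BN), using sampled gradients and a decaying coverage regularizer. Appendix B.4 of that paper shows that a BN equivalent to a cluster tree has no suboptimal local minimum at finite logits. The method's savings come from sparser BNs, to which that argument does not apply, and the paper proposes adapting the structure as a next step.

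We ask how sparse the BN can be before the guarantee fails. Throughout, beliefs are strictly positive, confidences are finite, and the BN uses only the PDG's variables.

As stated, the guarantee can be improved exponentially. It suffices that variables sharing a belief be adjacent in the BN. Every stationary point then attains the true inconsistency (Theorem 1). No weaker condition works for all value sets (Theorem 3).

However, a statement about finite logits overlooks valleys whose lowest points have probabilities equal to zero. We call a suboptimal valley a *trap*, wherever its lowest point lies. A BN is free of traps for all PDGs on a hypergraph exactly when it contains a cluster-tree BN (Theorem 4).

| Requirement on all PDGs on the hypergraph | Least in-degree | On the $g\times g$ grid |
|---|---|---|
| No suboptimal finite-logit local minimum, for all value sets | degeneracy | $2$ |
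| No trap | treewidth | $g$ |

Our main lower bound shows that fitting the structure to the beliefs does not lower the second threshold. With suitable value sets, a single PDG has a trap for every BN of in-degree below the treewidth (Theorem 5). On the grid, three values per variable suffice to defeat every BN of in-degree at most $g/2-2$. We also show that the uniform initialization can be trapped when the beliefs are exact conditionals of a BN whose graph is given to the optimizer (Theorem 7).

## 2 Related Work

Our starting point is the cluster-tree guarantee of Anonymous (2026), whose interpolation of marginals we reuse in Theorem 4. The nearest graph characterizations concern influence diagrams, where the objective is linear. Solubility guarantees that updating one policy at a time reaches an optimum (Lauritzen & Nilsson, 2001; Koller & Milch, 2003), and Parmentier et al. (2019) characterize it by convexity of the achievable moments. Ben-David & Rajaratnam (2012) characterize the DAGs for which Gaussian completion is always possible. Theorem 4 is the analogue of these results for PDG valleys. They all fix the graph before the instance, whereas Theorem 5 gives one instance for all sparse graphs. We know of no earlier result of that form for BN optimization.

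Theorem 1 is an instance of the principle that a parameterization with surjective differential creates no stationary points (see Levin et al., 2025). For binary logistic conditionals with all pairwise terms, the underlying Jacobian calculation appears in Schäfer (2011). Traps are a version of the spurious valleys of Venturi et al. (2019). For tree tensor networks, Furman et al. (2026) show that benign landscapes can coexist with computational hardness. Our graph tools are fill-in paths (Rose et al., 1976) and brambles (Seymour & Thomas, 1993).

## 3 Preliminaries

**Variables and scopes.** The variables $\mathcal X=\{X_1,\dots,X_n\}$ have finite value sets $\mathcal VX_u$ of size at least two. We identify variables with their indices and name values by integers starting at $0$. A hypergraph $\mathcal H$ is a set of nonempty subsets of $\mathcal X$, called *scopes*, whose union is $\mathcal X$. Its graph $\Gamma$ joins two variables when they share a scope. We write $\operatorname{tw}(\mathcal H)$ for the treewidth of $\Gamma$. The *degeneracy* $\operatorname{dg}(\mathcal H)$ is the least $k$ for which some ordering gives every vertex of $\Gamma$ at most $k$ earlier neighbors.

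**Definition 1.** A *PDG $\mathcal M$ on $\mathcal H$* is a finite collection of arcs $S\xrightarrow{a}T$, with $S,T$ disjoint and $S\cup T$ contained in a scope. Each arc carries a strictly positive conditional distribution (cpd) $\mathbb P_a(T\mid S)$ and a confidence $0<\beta_a<\infty$. Its incompatibility is

$$
\mathrm{Inc}(\mu)=\sum_a\beta_a\,\boldsymbol D\big(\mu(S,T)\,\|\,\mathbb P_a(T\mid S)\mu(S)\big)
=\sum_a\beta_a\Big(\mathbb E_\mu[-\log\mathbb P_a]-\mathrm H_\mu(T\mid S)\Big). \tag{1}
$$

Its inconsistency is $\langle\!\langle\mathcal M\rangle\!\rangle=\min_\mu\mathrm{Inc}(\mu)$, and it is *consistent* if this is zero.

The function $\mathrm{Inc}$ is continuous and convex, and depends only on the marginals on scopes.

**Bayesian networks.** For a DAG $G$ on $\mathcal X$, let $\mathcal F_G$ be the set of distributions that factorize over $G$. It is compact and connected, and contains every point mass. Its positive members are dense in it. They are the distributions $\mu_\theta$ obtained by applying a softmax to finite logits in each row of each cpd.

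The *in-degree* of $G$ is the largest size of a parent set $\mathrm{Pa}(j)$. A *family* is a vertex together with its parents. A *v-structure* is a pair of edges $i\to k\leftarrow j$ with $i,j$ nonadjacent.

**Coverage.** Up to an additive constant, the regularized loss of Anonymous (2026) is

$$
\mathcal L_\lambda=\mathrm{Inc}+\lambda R,\qquad R(\mu)=-\sum_{S\xrightarrow{a}T}\ \sum_{s\in\mathcal VS}\log\big(|\mathcal VS|\,\mu(s)\big).
$$

The function $R$ is convex, is nonnegative by Jensen's inequality, and vanishes at the uniform distribution.

## 4 Methodology

We compare two conditions on the BN structure.

**Definition 2.** A DAG $G$ *covers* $\mathcal H$ if every edge of $\Gamma$ occurs in $G$ in some direction. It *triangulates* $\mathcal H$ if some spanning subgraph of $G$ covers $\mathcal H$ and has no v-structure.

A covering DAG without v-structures is a cluster-tree BN: its families form a tree decomposition (Lauritzen, 1996). The least in-degree of a covering DAG is $\operatorname{dg}(\mathcal H)$, and that of a triangulating DAG is $\operatorname{tw}(\mathcal H)$.

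### 4.1 Stationary Points of Covering Networks

Besides full tables of logits, we consider a smaller parameterization. Fix an ordering of the variables. A *feature* is an indicator $\mathbf 1[x_A=c]$, where $A$ is a nonempty subset of a scope and $c$ has no zero coordinate. Let $W_j$ be the span of the features with $\max A=j$. The *log-linear BN* of $\mathcal H$ has cpds

$$
\mu(x_j\mid x_{<j})\propto\exp f_j(x),\qquad f_j\in W_j .
$$

It supports forward sampling. Its number of parameters, $d_{\mathcal H}$, is the number of features and is less than $\sum_{U\in\mathcal H}|\mathcal VU|$. If the scopes are those of a PDG's arcs, it thus has fewer parameters than the PDG has table entries.

**Theorem 1.** *Let $\mathcal M$ be a PDG on $\mathcal H$ and let $\lambda\ge0$. Let $\mu_\theta$ be either the logit parameterization of a DAG covering $\mathcal H$ or the log-linear BN of $\mathcal H$. If $\nabla_\theta\mathcal L_\lambda(\mu_\theta)=0$, then $\mu_\theta$ minimizes $\mathcal L_\lambda$ over all positive joint distributions. For $\lambda=0$, this gives $\mathrm{Inc}(\mu_\theta)=\langle\!\langle\mathcal M\rangle\!\rangle$.*

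No parameterization of smaller dimension has this property.

**Proposition 2.** *Let $\theta\mapsto\mu_\theta$ be a differentiable map from an open subset of $\mathbb R^p$ to positive joint distributions, with $p<d_{\mathcal H}$. Then every $\theta$ is a stationary point of $\mathrm{Inc}(\mu_\theta)$ for some PDG $\mathcal M$ on $\mathcal H$ with $\langle\!\langle\mathcal M\rangle\!\rangle<\mathrm{Inc}(\mu_\theta)$.*

Proofs are in Appendix A.

### 4.2 Traps

Theorem 1 does not say that a stationary point exists, or that descent approaches one. To account for diverging logits, we work in the closed family $\mathcal F_G$.

**Definition 3.** A *trap* is a nonempty relatively open set $O\subset\mathcal F_G$ such that

$$
\min_{\mathcal F_G}\mathrm{Inc}\;<\;\min_{\overline O}\mathrm{Inc}\;<\;\min_{\partial O}\mathrm{Inc},
$$

where the boundary is taken in $\mathcal F_G$. The middle quantity is the *value* of the trap.

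The logits with $\mu_\theta\in O$ and $\mathrm{Inc}(\mu_\theta)<\min_{\partial O}\mathrm{Inc}$ form a nonempty open set. A continuous descent path started there never leaves $O$. Since the comparison is with the best member of $\mathcal F_G$, this error comes on top of any variational gap.

## 5 Results

### 5.1 Local Minima at Finite Logits

One missing edge is enough to lose the finite-logit guarantee, however the other variables connect its endpoints.

**Theorem 3.** *Suppose $X_i,X_j$ share a scope and are nonadjacent in $G$. For any value sets of the other variables, there are finite value sets for $X_i,X_j$ and a PDG with the single belief $\mathbb P(X_i,X_j)$ for which $\mathrm{Inc}(\mu_\theta)$ has a finite-logit local minimum strictly above $\inf_\theta\mathrm{Inc}(\mu_\theta)$.*

The proof is in Appendix A.3. Together with Theorem 1, it shows that the covering DAGs are exactly those with no suboptimal finite-logit local minimum for any value sets and any PDG on $\mathcal H$.

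### 5.2 Traps for a Fixed Structure

**Theorem 4.** *For any fixed value sets, the following are equivalent.*

1. *$G$ triangulates $\mathcal H$.*
2. *For every PDG $\mathcal M$ on $\mathcal H$, every $\mu\in\mathcal F_G$ starts a continuous path in $\mathcal F_G$ along which $\mathrm{Inc}$ is nonincreasing and reaches $\langle\!\langle\mathcal M\rangle\!\rangle$.*
3. *No PDG on $\mathcal H$ has a trap in $\mathcal F_G$.*

*If they fail, there are consistent PDGs on $\mathcal H$ with unit confidences that have a trap of arbitrarily large value while $\min_{\mathcal F_G}\mathrm{Inc}$ is arbitrarily small.*

A missing fill-in edge yields two assignments that the BN can represent separately but cannot mix. The beliefs penalize all other assignments, which places a barrier between the two. Appendix B gives the proof.

### 5.3 Traps for Every Sparse Structure

The PDG in Theorem 4 depends on $G$, and a modeler who saw it could choose a better graph. We now remove that possibility.

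A *bramble* is a collection of nonempty vertex sets, each connected in $\Gamma$, any two of which intersect or are joined by an edge. Its *order* is the least size of a vertex set meeting all its members. Seymour & Thomas (1993) proved that the largest order of a bramble is the treewidth plus one.

**Theorem 5.** *Let $\mathfrak B$ be a bramble of order $b$ in $\Gamma$, and let $K>1$. Give each variable $X_u$ exactly $1+\max\{1,|\{B\in\mathfrak B:u\in B\}|\}$ values. There is a consistent PDG on $\mathcal H$ with unit confidences such that, for every DAG $G$ of in-degree at most $b-2$, the family $\mathcal F_G$ has a trap of value at least $K\min_{\mathcal F_G}\mathrm{Inc}$.*

The proof, in Appendix C, turns the bramble into mutually exclusive assignments. A sparse BN can mix only some subsets of them, and each maximal subset supports a local minimum.

**Corollary 6.** *In each case below, one consistent PDG on $\mathcal H$ has a trap for every DAG of the stated in-degree.*

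1. *Any $\mathcal H$, suitable finite value sets, and in-degree less than $\operatorname{tw}(\mathcal H)$.*
2. *The $g\times g$ grid, at most three values per variable, and in-degree at most $g/2-2$.*
3. *The complete graph on $n$ binary variables, and in-degree at most $n-2$.*

*Proof.* For (1), take a bramble of maximum order. For (2), let the $s$-th member be the union of row $s$ and column $s$. Each vertex lies in at most two members, so the order is at least $g/2$. For (3), take all singletons. ∎

Theorem 4 shows that (1) and (3) are tight. The PDG in (2) has $O(g^2)$ table entries, and two parents per variable remove all its suboptimal stationary points. Removing its traps requires a table with $2^{\Omega(g)}$ entries.

### 5.4 Traps at the Uniform Initialization

The first benchmark of Anonymous (2026) takes beliefs from a base BN, gives the optimizer that BN's graph, and starts from the uniform distribution. Descent can fail even under these conditions.

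**Theorem 7.** *Let $G$ have a v-structure whose three variables each have at least eight values. For every sufficiently large $\ell$, there are a positive $\nu\in\mathcal F_G$ and a PDG with at most four beliefs such that:*

1. *Each belief is an exact conditional of $\nu$ within a family of $G$. In particular, $\mathrm{Inc}(\nu)=0$.*
2. *The uniform distribution has incompatibility at most $0.51\ell$.*
3. *Every continuous path in $\mathcal F_G$ that starts at the uniform distribution and keeps $\mathrm{Inc}\le0.52\ell$ also keeps $\mathrm{Inc}\ge\ell/33$.*

*Consequently, for every continuously differentiable nonincreasing schedule $\lambda(t)\ge0$, the flow $\dot\theta=-\nabla_\theta\mathcal L_{\lambda(t)}$ from the uniform distribution keeps $\mathrm{Inc}$ above $1/17$ of its initial value.*

The proof is in Appendix D. The v-structure is necessary for this barrier: a DAG without one triangulates the hypergraph of its families, so Theorem 4 supplies a descent path to the optimum.

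## 6 Conclusion

The finite-logit guarantee for cluster-tree BNs extends to in-degree equal to the degeneracy, and to a log-linear family no larger than the PDG. Freedom from traps requires the full treewidth in the worst case, even when the structure is chosen with knowledge of the beliefs.

Our lower bounds concern the exact, unclipped objective and use very small probabilities. They do not show that typical benchmarks contain traps, or that noisy discrete updates cannot cross a barrier. They also leave room for methods that add latent variables or change the graph during optimization.

## References

Anonymous. Approximating inconsistency at scale in probabilistic dependency graphs. Submission to ICLR 2027, 2026.

E. Ben-David and B. Rajaratnam. Positive definite completion problems for directed acyclic graphs. arXiv:1201.0310, 2012.

Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

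D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 45(1), 2003.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9), 2001.

E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 209, 2025.

A. Parmentier, V. Cohen, V. Leclère, G. Obozinski, and J. Salmon. Integer programming on the junction tree polytope for influence diagrams. arXiv:1902.07039, 2019.

O. Richardson and J. Y. Halpern. Probabilistic dependency graphs. In *AAAI*, 2021.

O. E. Richardson, J. Y. Halpern, and C. De Sa. Inference for probabilistic dependency graphs. In *UAI*, 2023.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2), 1976.

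C. Schäfer. On parametric families for sampling binary data with specified mean and correlation. arXiv:1111.0576, 2011.

P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1), 1993.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

## A Finite-Logit Details

In all proofs, once a DAG is fixed, variables are numbered in a topological order. We write $\delta_x$ for the point mass at $x$.

### A.1 Proof of Theorem 1

The functions $1$ and $\mathbf 1[x_u=c]$, $c\ne0$, form a basis for functions of $X_u$. Taking products, the features and the constant function form a basis for sums of functions of single scopes.

At a positive $\mu$, the derivative of $\mathcal L_\lambda$ in a direction $v$ of total mass zero is $\sum_z v(z)l(z)$, where

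$$
l(z)=\sum_{S\xrightarrow{a}T}\left(\beta_a\log\frac{\mu(z_T\mid z_S)}{\mathbb P_a(z_T\mid z_S)}-\frac{\lambda}{\mu(z_S)}\right). \tag{2}
$$

For $\lambda=0$, this is the scoring statistic of Anonymous (2026). Each summand depends on one scope, so $l=c+\sum_j l_j$ with $c$ constant and $l_j\in W_j$.

Suppose $l$ is not constant, and take the largest $j$ with $l_j\ne0$. Add $t\,l_j$ to the logits of $X_j$. This is allowed in the log-linear BN by definition. It is allowed in a covering DAG because every feature in $W_j$ depends only on $X_j$ and its parents.

At $t=0$, the derivative of $\log\mu(z)$ is $l_j(z)-\mathbb E[l_j\mid z_{<j}]$. Since $l-l_j$ depends only on $z_{<j}$,

$$
\frac{d\mathcal L_\lambda}{dt}\Big|_{t=0}
=\mathbb E\big[l\,(l_j-\mathbb E[l_j\mid X_{<j}])\big]
=\mathbb E\big[\operatorname{Var}(l_j\mid X_{<j})\big].
$$

The function $l_j$ vanishes whenever $x_j=0$ and is nonzero somewhere. As $\mu$ is positive, this expected variance is positive, so $\theta$ is not stationary.

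At a stationary point, $l$ is therefore constant. The derivative of $\mathcal L_\lambda$ toward every other joint distribution vanishes, and convexity gives global optimality. ∎

### A.2 Proof of Proposition 2

Fix $\theta$. The linear map $L\mapsto\nabla_\theta\mathbb E_{\mu_\theta}L$ sends the $d_{\mathcal H}$-dimensional span of the features to $\mathbb R^p$. Its kernel therefore contains a nonconstant function $L=\sum_{U\in\mathcal H}L_U(x_U)$.

Give each scope the unconditional belief $\mathbb P_U(x_U)\propto\mu_\theta(x_U)e^{-L_U(x_U)}$, with confidence one. Then (2), with $\lambda=0$, equals $L$ plus a constant, so $\theta$ is stationary. Since $\mu_\theta$ is positive and $L$ is nonconstant, the derivative toward a point mass minimizing $L$ is negative. ∎

### A.3 Proof of Theorem 3

Assume $i<j$. For $\mu\in\mathcal F_G$, let $M(\mu)$ be the matrix of the joint distribution of $(X_i,X_j)$. These variables are independent given $\mathrm{Pa}(j)$, so $M(\mu)$ has rank at most $|\mathcal V\mathrm{Pa}(j)|$. This bound does not depend on the value sets of $X_i,X_j$.

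We can therefore choose those two value sets and a positive $\mu^\circ\in\mathcal F_G$ so that $M^\circ=M(\mu^\circ)$ has the largest possible rank $r$. Let $M^\circ[I,J]$ be an invertible $r\times r$ submatrix.

**Adding a rare value.** Let $0<\rho\le1/4$. In every row of the cpd of $X_i$, move a fraction $\rho$ of the probability of $0$ to a new value $*$. Let the children of $X_i$ treat $*$ as $0$. Do the same for $X_j$. This gives a positive $\mu_\rho\in\mathcal F_G$ on the enlarged value sets. Write $M_\rho$ for its matrix.

Put $\tau=\rho/(1-\rho)$. Let $a$ and $b$ be the vector $e_*-\tau e_0$, indexed by rows and by columns respectively. Then $a^\top M_\rho=0$ and $M_\rho b=0$. Since $M_\rho[I,J]\to M^\circ[I,J]$, there is a constant $C$ such that $\|M_\rho[I,J]^{-1}\|<C$ for all small $\rho$.

Let $M=M(\mu)$ for a positive $\mu\in\mathcal F_G$ sufficiently close to $\mu_\rho$. Then $\|M[I,J]^{-1}\|\le C$. By maximality, $M$ has rank $r$, so

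$$
M=M[\cdot,J]\,M[I,J]^{-1}M[I,\cdot].
$$

Put $E=M-M_\rho$ and $\chi^2=\sum_{x,y}E(x,y)^2/M_\rho(x,y)$. Entries in row $*$ of $M_\rho$ are at most $\rho$, and all entries are at most one. Hence

$$
\|a^\top M\|=\|a^\top E\|\le(\sqrt\rho+\tau)\chi\le2\sqrt\rho\,\chi .
$$

The same bound holds for $\|Mb\|$. Thus $|a^\top Mb|\le4C\rho\chi^2$. After shrinking the neighborhood, Taylor expansion also gives $\boldsymbol D(M\|M_\rho)\ge\chi^2/4$.

**The belief.** Set $A=3\log(1/\rho)$ and $\mathbb P(x,y)=M_\rho(x,y)e^{Aa_xb_y}/Z$, where $Z$ normalizes. With confidence one,

$$
\mathrm{Inc}(\mu)=\boldsymbol D(M\|M_\rho)-A\,a^\top Mb+\log Z .
$$

This equals $\log Z$ at $\mu_\rho$. Nearby it is at least $\log Z+(1/4-4C\rho A)\chi^2$. Since $\rho A\to0$, the logits of $\mu_\rho$ are a local minimum for small $\rho$.

Finally, $M_\rho(*,*)=\rho^2M^\circ(0,0)$. A point mass with $X_i=X_j=*$ therefore has incompatibility $\log Z+\log\rho-\log M^\circ(0,0)$, which is below $\log Z$ for small $\rho$. Positive members of $\mathcal F_G$ approach this point mass, so the local minimum is suboptimal. ∎

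## B Proof of Theorem 4

**(1) implies (2).** Let $Q_j\subseteq\mathrm{Pa}(j)$ be the parent sets of a covering subgraph without v-structures, and put $C_j=Q_j\cup\{j\}$. A nonempty clique of this subgraph lies in $C_i$, where $i$ is its last vertex. So every scope lies in some $C_i$, and every nonempty $Q_j$ lies in some $C_i$ with $i<j$.

Let $\mu^*$ be an unrestricted minimizer and put $m_t=(1-t)\mu+t\mu^*$. We construct a continuous path $\nu_t\in\mathcal F_G$, with $\nu_0=\mu$, that agrees with $m_t$ on every $C_j$.

Suppose it has been constructed on the variables before $j$. Write $x$ for a value of $\mathrm{Pa}(j)$, $q$ for its restriction to $Q_j$, and $y$ for a value of $X_j$. Let $\kappa(y\mid x)$ be the cpd at $j$ in a factorization of $\mu$. Define

$$
a_t(x)=\min\{\nu_t(x),(1-t)\mu(x)\},\qquad b_t(x)=\nu_t(x)-a_t(x),
$$

$$
c_t(q,y)=m_t(q,y)-\sum_{x:\,x_{Q_j}=q}a_t(x)\kappa(y\mid x).
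$$

Then $b_t\ge0$ and $c_t(q,y)\ge t\mu^*(q,y)\ge0$. By induction $\nu_t(q)=m_t(q)$, so

$$
r_t(q):=\sum_y c_t(q,y)=\sum_{x:\,x_{Q_j}=q}b_t(x).
$$

Now set

$$
J_t(x,y)=a_t(x)\kappa(y\mid x)+\frac{b_t(x)c_t(q,y)}{r_t(q)},\qquad
\nu_t(z_{<j},y)=\frac{\nu_t(z_{<j})J_t(x,y)}{\nu_t(x)},
$$

where $x=z_{\mathrm{Pa}(j)}$ in the second formula. A fraction with zero denominator is read as zero. Each fraction lies between zero and its denominator, so both are continuous in $t$.

The marginals of $J_t$ are $\nu_t(x)$ and $m_t(q,y)$. The extension thus preserves the earlier variables' distribution, factorizes over $G$, and agrees with $m_t$ on $C_j$. At $t=0$ we have $b_0=0$, so it agrees with $\mu$. This completes the induction.

We obtain $\mathrm{Inc}(\nu_t)=\mathrm{Inc}(m_t)$. This function is convex on $[0,1]$ and minimized at $t=1$, so it is nonincreasing.

**(2) implies (3).** A path from the lowest point of a trap to a global minimizer must cross the trap's boundary, where $\mathrm{Inc}$ is higher.

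**(3) implies (1).** We use the fill-in construction of Rose et al. (1976). Let $Q_j$ consist of the vertices $i<j$ joined to $j$ by a path in $\Gamma$ whose interior vertices all exceed $j$. These parent sets define a DAG covering $\mathcal H$. It has no v-structure: if $i<i'$ both lie in $Q_j$, joining their paths at $j$ shows that $i\in Q_{i'}$.

Suppose $G$ does not triangulate $\mathcal H$. Then some $i\in Q_j$ is not in $\mathrm{Pa}(j)$. Let $\Pi$ be a corresponding path. Let $\mathbf y$ be the assignment equal to $1$ on $\Pi$ and $0$ elsewhere, and let $\mathbf 0$ be the all-zero assignment. We claim that every $\mu\in\mathcal F_G$ satisfies

$$
e(\mu):=1-\mu(\mathbf 0)-\mu(\mathbf y)\ \ge\ 2\sqrt{\mu(\mathbf 0)\mu(\mathbf y)}. \tag{3}
$$

The prefixes $\mathbf 0_{<j}$ and $\mathbf y_{<j}$ differ exactly at $i$, which is not a parent of $j$. The cpd at $j$ therefore gives $X_j=1$ the same probability $p$ after both. Let $w_0,w_1$ be the probabilities of these prefixes. Then

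$$
\mu(\mathbf 0)\le w_0(1-p),\qquad\mu(\mathbf y)\le w_1p,\qquad e(\mu)\ge w_0p+w_1(1-p).
$$

The arithmetic–geometric mean inequality gives (3).

For small $\eta=e^{-\ell}$, define a positive BN $\nu$ on a different graph.

- A variable outside $\Pi$ has no parents and takes each nonzero value with probability $\eta^4$.
- $X_i$ has no parents. It takes $0$ with probability $\eta$, and each value outside $\{0,1\}$ with probability $\eta^4$.
- Every other variable on $\Pi$ has its predecessor on the path as its parent. If the parent has value $v\in\{0,1\}$, each value other than $v$ has probability $\eta^4$. The remaining rows are uniform.

Use these cpds as beliefs with confidence one. They form a consistent PDG on $\mathcal H$.

Every assignment other than $\mathbf 0,\mathbf y$ has probability at most $\eta^4$ under $\nu$, and $\nu(\mathbf 0)\le\eta$. With $C=\log|\mathcal V\mathcal X|$, equation (1) gives, as $\ell\to\infty$,

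$$
\mathrm{Inc}(\delta_{\mathbf y})=o(1),\qquad\mathrm{Inc}(\delta_{\mathbf 0})=\ell+o(1),\qquad
\mathrm{Inc}(\mu)\ge\ell\big(\mu(\mathbf 0)+4e(\mu)\big)-C .
$$

Let $O=\{\mu\in\mathcal F_G:\mu(\mathbf 0)>\mu(\mathbf y)\}$, which contains $\delta_{\mathbf 0}$. On $\overline O$ we have $\mu(\mathbf y)\le1/2$, so $\mathrm{Inc}\ge\ell/2-C$. On $\partial O$ the two masses are equal, so (3) gives $e(\mu)\ge1/2$ and $\mathrm{Inc}\ge2\ell-C$. Thus $O$ is a trap for large $\ell$. These bounds also prove the theorem's last assertion. ∎

## C Proof of Theorem 5

Write $\mathfrak B=\{B_1,\dots,B_m\}$. Name the values of $X_u$ by $0$ and the labels $s$ with $u\in B_s$. Add one unused value if there is no such label.

Let $y^0$ be the all-zero assignment. For $s\ge1$, let $y^s$ equal $s$ on $B_s$ and $0$ elsewhere. Put $Y=\{y^0,\dots,y^m\}$, and abbreviate $\mu(y^s)$ to $\mu(s)$.

### C.1 Local Constraints

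**Lemma 1.** *If an assignment $x$ agrees on each scope with some member of $Y$, then $x\in Y$.*

*Proof.* Every variable lies in a scope, so no unused value occurs. If $x\ne y^0$, then $x_u=s\ge1$ for some $u$. Only $y^s$ uses this label, so $x$ agrees with $y^s$ on every scope containing $u$. Since $B_s$ is connected, $x$ agrees with $y^s$ on $B_s$ and on all its neighbors.

If another label $s'$ occurred, it would likewise occupy all of $B_{s'}$. But $B_{s'}$ meets $B_s$ or its neighbors, a contradiction. So $x=y^s$. ∎

### C.2 Supports of Sparse Networks

Fix $G$ of in-degree at most $b-2$. Call a nonempty $\Sigma\subseteq\{0,\dots,m\}$ *feasible* if some member of $\mathcal F_G$ has support exactly $\{y^s:s\in\Sigma\}$. All singletons are feasible.

**Lemma 2.** *Every distribution on a feasible set belongs to $\mathcal F_G$. In particular, nonempty subsets of feasible sets are feasible. The full set $\{0,\dots,m\}$ is not feasible.*

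*Proof.* Let $\Sigma$ be feasible and let $s,s'\in\Sigma$. We first show:

$$
\text{if } y^s,y^{s'} \text{ agree on }\mathrm{Pa}(j)\text{ and differ at }j,\text{ then } y^s_{<j}=y^{s'}_{<j}. \tag{4}
$$

One of the two is nonzero at $j$, say $y^s_j=s$. In a BN with support $\Sigma$, the value $s$ has positive probability given their common parent values. The prefix $y^{s'}_{<j}$ followed by $X_j=s$ therefore has positive probability. It extends to a member of $Y$, which can only be $y^s$. This proves (4).

Consider the assignments indexed by $\Sigma$ that have a given value on $\mathrm{Pa}(j)$. By (4), either they all agree at $j$, or they all have the same prefix before $j$. Hence $X_j$ is independent of $X_{<j}$ given its parents under every distribution on $\Sigma$. Every such distribution therefore factorizes over $G$.

Suppose the full set were feasible. Choose $s\ge1$ to maximize $j=\min B_s$. The set $\{j\}\cup\mathrm{Pa}(j)$ has at most $b-1$ vertices, so it misses some $B_{s'}$. Then $y^s$ and $y^{s'}$ both vanish on $\mathrm{Pa}(j)$ and differ at $j$. They also differ at $\min B_{s'}$, which is less than $j$. This contradicts (4). ∎

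### C.3 The Limiting Objective

Let $N=|\mathcal H|$, and let $\pi$ be the distribution on $Y$ with $\pi(s)\propto\varepsilon^s$. Put $\phi(p,q)=p\log(p/q)-p+q\ge0$. Fix $\varepsilon>0$ so small that

$$
8NK\varepsilon<1,\qquad\varepsilon<1/m,\qquad\phi(1/m,\varepsilon)\ge1 .
$$

This choice does not depend on $G$, and it gives $\varepsilon^s/2\le\pi(s)\le\varepsilon^s$. Define

$$
f(\mu)=\sum_{U\in\mathcal H}\boldsymbol D\big(\mu(U)\,\|\,\pi(U)\big).
$$

By Lemma 1, $f$ is finite exactly on the set $\Delta Y$ of distributions supported in $Y$.

Each divergence is a sum of terms $\phi$, one for each cell of its table. For every $s\ge1$, a scope meeting $B_s$ has a cell to which only $y^s$ contributes. On $\Delta Y$ we may therefore write

$$
f(\mu)=\sum_{s=1}^m\phi\big(\mu(s),\pi(s)\big)+h(\mu), \tag{5}
$$

with $h$ nonnegative, continuous and convex. In particular, $f$ is strictly convex on $\Delta Y$. We need three bounds there.

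**(i)** If $\mu(s)=0$ for some $s\ge1$, then $f(\mu)\ge\pi(s)\ge\varepsilon^s/2$.

**(ii)** If $\mu(0)=0$, some $s\ge1$ has $\mu(s)\ge1/m$. Hence $f(\mu)\ge\phi(1/m,\varepsilon)\ge1$.

**(iii)** For $t\ge1$, let $\pi_{<t}$ be $\pi$ conditioned on $\{0,\dots,t-1\}$. By data processing,

$$
f(\pi_{<t})\le N\boldsymbol D(\pi_{<t}\|\pi)\le-N\log(1-2\varepsilon^t)\le4N\varepsilon^t .
$$

By Lemma 2, there is a least $t\ge1$ for which $\{0,\dots,t\}$ is infeasible, and $\pi_{<t}\in\mathcal F_G$. Choose a maximal feasible set $\Sigma$ containing $t$. Let $\mu^\Sigma$ be the unique minimizer of $f$ among distributions on $\Sigma$. The set $\Sigma$ omits some $s<t$, so (i)–(iii) give

$$
f(\mu^\Sigma)\ge\varepsilon^{t-1}/2>4NK\varepsilon^t\ge K\min_{\mathcal F_G}f. \tag{6}
$$

The support of $\mu^\Sigma$ is all of $\Sigma$. If $0\in\Sigma$, then $f(\mu^\Sigma)\le f(\pi_{<1})<1$, so (ii) gives $\mu^\Sigma(0)>0$. Suppose some $s\ge1$ in $\Sigma$ had mass zero. Mixing in $\delta_{y^s}$ with weight $u$ would change its term in (5) by $u\log u+O(u)$. By convexity, the other terms would rise by at most $O(u)$. For small $u$ this contradicts minimality.

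Any member of $\mathcal F_G\cap\Delta Y$ sufficiently close to $\mu^\Sigma$ has support containing $\Sigma$. By maximality, its support equals $\Sigma$. Thus $\mu^\Sigma$ is a strict local minimum of $f$ on $\mathcal F_G$. Since $f$ is lower semicontinuous, a small open ball $O\subset\mathcal F_G$ around $\mu^\Sigma$ satisfies

$$
f(\mu^\Sigma)=\min_{\overline O}f<\min_{\partial O}f. \tag{7}
$$

### C.4 Strictly Positive Beliefs

Let $\pi_\eta$ mix $\pi$ with the uniform distribution, giving the latter weight $\eta$. Give each scope $U$ the belief $\pi_\eta(U)$ with confidence one. This is a consistent PDG on $\mathcal H$ with strictly positive beliefs. Write $\mathrm{Inc}_\eta$ for its incompatibility.

As $\eta\to0$, we have $\mathrm{Inc}_\eta(\mu)\to f(\mu)$ for each $\mu\in\Delta Y$. Relative entropy is jointly lower semicontinuous, so $\liminf\mathrm{Inc}_\eta(\mu_\eta)\ge f(\mu)$ along any sequence with $\eta\to0$ and $\mu_\eta\to\mu$. It follows that, on each nonempty compact set, the minimum of $\mathrm{Inc}_\eta$ converges to the minimum of $f$, which may be infinite.

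Apply this to $\mathcal F_G$, $\overline O$ and $\partial O$. The strict inequalities (6) and (7) show that, for all small $\eta$, the set $O$ is a trap of value at least $K\min_{\mathcal F_G}\mathrm{Inc}_\eta$. There are finitely many DAGs on $\mathcal X$, so one $\eta$ works for all of in-degree at most $b-2$. ∎

## D Proof of Theorem 7

Let the v-structure be $i\to k\leftarrow j$, with $i<j$. Put $\eta=e^{-\ell}$ and $Z_u=\mathbf 1[X_u=1]$.

**The base network.** Define $\nu$ by the following cpds.

- Each variable other than $X_i,X_j,X_k$ is uniform, regardless of its parents.
- Each of $X_i,X_j$ equals $1$ with probability $1-\eta$, regardless of its parents.
- $X_k$ depends only on $X_i,X_j$, and $Z_k=Z_iZ_j$ with probability $1-\eta$.

Each of $X_i,X_j,X_k$ is uniform on its other values when it is not $1$. Then $\nu$ is a positive member of $\mathcal F_G$.

**The beliefs.** Take $\nu(X_k\mid X_i)$ and $\nu(X_k\mid X_j)$ with confidence one, and $\nu(X_i)$ with confidence $1/16$. If $A=\mathrm{Pa}(j)$ is nonempty, also take $\nu(X_A\mid X_j)$ with confidence $10^4\ell$. This last cpd is uniform, since $A$ contains none of $i,j,k$. Claim 1 is immediate.

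Let $D_A(\mu)$ be the unweighted divergence from the last belief, or zero if $A$ is empty. For $\mu\in\mathcal F_G$, the variables $X_i,X_j$ are independent given $X_A$. Data processing gives

$$
D_A(\mu)\ge\mathrm I_\mu(X_A;X_j)\ge\mathrm I_\mu(Z_i;Z_j). \tag{8}
$$

For $u\in\{i,j\}$, we have $\nu(Z_k=1\mid Z_u=0)=\eta$ and $\nu(Z_k=0\mid Z_u=1)=2\eta(1-\eta)$. Equation (1) therefore yields

$$
\mathrm{Inc}(\mu)=\ell\,\Phi(\mu)+10^4\ell\,D_A(\mu)+O(1),
$$

$$
\Phi(\mu)=\mu(Z_i\ne Z_k)+\mu(Z_j\ne Z_k)+\tfrac1{16}\mu(Z_i=0).
$$

For large $\ell$, the error term is bounded in terms of the three value sets alone.

**The initial value.** Under the uniform distribution, $D_A=0$. The indicators $Z_i,Z_j,Z_k$ are independent, and each equals one with probability at most $1/8$. Each disagreement thus has probability at most $7/32$. Hence $\Phi\le7/16+1/16=1/2$, which proves claim 2 for large $\ell$.

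**The barrier.** Suppose $\mu\in\mathcal F_G$ has $\mu(Z_i=1)=1/2$ and $\mathrm{Inc}(\mu)\le0.52\ell$. Every divergence in (1) is nonnegative, so (8) gives $\mathrm I_\mu(Z_i;Z_j)\le10^{-4}$.

Under the product of their marginals, $Z_i$ and $Z_j$ disagree with probability exactly $1/2$. Pinsker's inequality then gives $\mu(Z_i\ne Z_j)\ge0.49$. When they disagree, one of them differs from $Z_k$. Hence $\Phi(\mu)\ge0.49+1/32>0.521$, a contradiction for large $\ell$.

A path as in claim 3 starts with $\mu(Z_i=1)\le1/8$, so it keeps $\mu(Z_i=1)<1/2$. Along it $\Phi\ge1/32$, and $\mathrm{Inc}\ge\ell/32-O(1)\ge\ell/33$ for large $\ell$. This proves claim 3.

**Coverage.** Along the gradient flow,

$$
\frac{d}{dt}\mathcal L_{\lambda(t)}(\mu_{\theta(t)})=-\|\nabla_\theta\mathcal L_{\lambda(t)}\|^2+\lambda'(t)R(\mu_{\theta(t)})\le0 .
$$

Since $R\ge0$ and $R$ vanishes at the start, $\mathrm{Inc}$ never exceeds its initial value. Claim 3 applies, and the ratio of the current to the initial incompatibility stays at least $1/(33\cdot0.51)>1/17$. ∎
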